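\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ox}{\otimes}

\begin{document}

\title{The reach of Gaussian superactivation:\\
two-mode PPT channels revive every zero-capacity\\ Gaussian channel that is not PPT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\vspace{-.3in}
Smith, Smolin and Yard found a two-mode Gaussian channel with positive partial transpose (PPT) that transmits quantum information alongside a 50\% attenuator, although neither channel can do so alone. We determine how far this effect extends. A Gaussian channel on any number of modes has positive quantum capacity jointly with some two-mode PPT Gaussian channel if and only if it is not itself PPT. The helper is the original one with a larger gain, chosen explicitly in terms of its partner. Thermal attenuators, amplifiers and additive-noise channels of zero capacity can therefore all be superactivated until they become entanglement breaking, contrary to a conjecture of Lim, Takagi, Adesso and Lee. Our codes are not Gaussian, and the rates we obtain are very small.
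\end{abstract}

How much noise makes a channel useless? For classical information the answer can be read off from the capacity. For quantum information it cannot, since two channels of zero quantum capacity may have positive capacity when they are used side by side \cite{SY08}. Because of this \emph{superactivation}, a family of increasingly noisy channels has two thresholds. At the first the channel stops working alone, and at the second it stops working even with a zero-capacity helper. Here we locate the second threshold for the standard models of optical noise, using a helper that is itself a Gaussian channel on two modes.

A channel is described by an isometry from its input to an output $B$, held by Bob, and an environment $E$, held by Eve. Its quantum capacity $Q$ is positive whenever some input to some number of uses has positive \emph{coherent information} $H(B)-H(E)$ \cite{LSD}. For bosonic modes we write $\mathbf R=(Q_1,P_1,Q_2,P_2,\dots)^t$ and $[R_j,R_k]=iJ_{jk}$, and we give the vacuum the covariance matrix $\id$. Up to displacements, a Gaussian channel acts on covariance matrices by
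\[
\gamma\mapsto X\gamma X^t+Y,\qquad\text{where}\quad Y+i(J-XJX^t)\ge0 .
\]
Two familiar properties force $Q=0$. The channel may be \emph{antidegradable}, so that Eve can reproduce Bob's output. Or it may be \emph{PPT}, so that it stays completely positive when followed by transposition \cite{HW01}. In the Gaussian case the latter means
\begin{equation}\label{eq:ppt}
Y+i(J+XJX^t)\ge0 .
\end{equation}
Each property survives tensor products, and entanglement-breaking channels have both.

Smith, Smolin and Yard \cite{SSY11} showed that the two kinds of Gaussian channel can superactivate each other. They obtained about $0.06$ bits of coherent information from a two-mode PPT channel and a 50\% attenuator. Lercher, Giedke and Wolf proved that such a pair cannot be built from passive optics \cite{LGW13}. Lim and Lee \cite{LL18}, and then Lim, Takagi, Adesso and Lee \cite{LTAL19}, tried other single-mode partners with numerically optimized Gaussian inputs. The latter authors found superactivation for a region of thermal attenuators, and proved that it is impossible for entanglement-breaking channels at finite energy. They asked whether it persists as the transmissivity tends to zero, and conjectured that amplifiers and additive-noise channels cannot be superactivated. Meanwhile the first threshold has been settled for one mode: Mele, Catalano, Fanizza, Giovannetti and Lami showed that a single-mode Gaussian channel has zero capacity exactly when it is antidegradable \cite{MCFGL26}.

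Our helpers are the two-mode channels $\CN_g$ given by
\begin{equation}\label{eq:family}
X=\sqrt g\,X_0,\qquad Y=\sqrt{1+g^2}\;\id_4,\qquad
X_0=\begin{pmatrix}-1&0&0&0\\0&0&0&1\\0&0&1&0\\0&1&0&0\end{pmatrix}.
\end{equation}
At gain $g=1$ this is the example of \cite{SSY11}. The matrices $J$ and $X_0JX_0^t$ anticommute and square to $-\id_4$, so $i(J\pm XJX^t)$ has eigenvalues $\pm\sqrt{1+g^2}$. Hence every $\CN_g$ is a PPT channel, and $Q(\CN_g)=0$.

\begin{theorem}\label{thm:gaussian}
Let $\CM$ be a Gaussian channel with any finite numbers of input and output modes. If $\CM$ is not PPT, then $Q(\CN_g\ox\CM)>0$ for all sufficiently large $g$. This remains true under any positive bound on the mean input photon number per use.
\end{theorem}

The hypothesis cannot be weakened. If $\CM$ is PPT, its product with any PPT helper, Gaussian or not, is PPT and has zero capacity. Thus the single family (\ref{eq:family}) superactivates every Gaussian channel that any PPT channel can. The theorem also gives (\ref{eq:ppt}) a meaning for one-way communication: it holds exactly when $Q(\CN_g\ox\CM)=0$ for all $g$.

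For a phase-insensitive channel on one mode, $X=\sqrt\tau\,\id_2$ and $Y=y\,\id_2$, with $\tau>0$ and $y\ge|1-\tau|$. It is antidegradable when $y\ge\tau$ \cite{LKAW19}. It is PPT, and indeed entanglement breaking, exactly when $y\ge\tau+1$ \cite{Hol08}. Theorem~\ref{thm:gaussian} gives superactivation on the entire strip
\begin{equation}\label{eq:strip}
\tau\le y<\tau+1 ,
\end{equation}
which is spelled out in Table~\ref{tab:strip}. Below the strip the channel works alone \cite{MCFGL26}, and above it no helper is of use \cite{LTAL19}. The strip contains attenuators of arbitrarily small transmissivity, as well as amplifiers and additive-noise channels, so the conjecture of \cite{LTAL19} is false. There is no conflict with the numerical evidence for it, which came from Gaussian inputs and the helper of \cite{SSY11}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
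\hline\hline
Channel & $y$ & Superactivated for & $\Delta$\\
\hline
Attenuator, $\tau<1$ & $(1-\tau)(2N+1)$ & $\tau-\frac12\le(1-\tau)N<\tau$ & $1-(1-\tau)N/\tau$\\
\hline
Additive noise, $\tau=1$ & $2N$ & $\frac12\le N<1$ & $1-N$\\
\hline
Amplifier, $\tau>1$ & $(\tau-1)(2N+1)$ & $\frac12\le(\tau-1)N<1$ & $\big(1-(\tau-1)N\big)/\tau$\\
\hline
\end{tabular}
\caption{\small The strip (\ref{eq:strip}) in terms of the mean number $N\ge0$ of noise photons. In each row the left inequality says that the channel has zero quantum capacity, and the right one says that it is not entanglement breaking. The last column gives the gap $\Delta$ that enters the gain condition (\ref{eq:gain}), with $W=1-\Delta+1/\tau$.}
\label{tab:strip}
\end{table}

The proof uses only a few moments of $\CM$, and so it applies beyond Gaussian channels. Let $\CM^\dagger$ be the channel in the Heisenberg picture. A \emph{witness} with parameters $\Delta>0$ and $W$ consists of orthonormal inputs $\varphi,\chi$ with finite output entropy, and a bounded operator $b$ on the output, such that
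\begin{equation}\label{eq:witness}
\begin{aligned}
\bra\varphi\CM^\dagger(b)\ket\varphi&=0, &\qquad \bra\varphi\CM^\dagger(b^\dagger b)\ket\varphi&\le1-\Delta,\\
\bra\varphi\CM^\dagger(b)\ket\chi&=1, & \bra\varphi\CM^\dagger(bb^\dagger)\ket\varphi&\le W .
\end{aligned}
\end{equation}
A witness violates the inequality $\CM^\dagger(b)\CM^\dagger(b)^\dagger\le\CM^\dagger(b^\dagger b)$, which every PPT channel obeys. For the channels of Table~\ref{tab:strip}, $\varphi$ is the vacuum, $\chi$ is a single photon, and $b$ is a truncation of the output annihilation operator divided by $\sqrt\tau$.

\begin{theorem}\label{thm:general}
Let $\CM$ be any channel with a witness (\ref{eq:witness}). If $g\ge1$ and
\begin{equation}\label{eq:gain}
e^{\,g\sqrt\Delta/4}>\frac{16\,Wg^2}{\Delta},
\end{equation}
then $Q(\CN_g\ox\CM)>0$. More precisely, for all large $k$ there is a mixture of two pure states with positive coherent information over $\CN_g\ox\CM^{\ox2k}$.
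\end{theorem}

Since $x^2\le2.2\,e^{x/2}$ for $x\ge0$, condition (\ref{eq:gain}) holds whenever
\[
g\ge\frac{8}{\sqrt\Delta}\,\ln\frac{600\,W}{\Delta^2}.
\]
Checking (\ref{eq:gain}) directly shows that $g=120$ serves both for the additive-noise channel with $\tau=y=1$ and for the amplifier with $\tau=y=2$. Among non-Gaussian examples, the qubit depolarizing channel $\rho\mapsto\kappa\rho+(1-\kappa)\id/2$ has the witness $\varphi=\ket0$, $\chi=\ket1$, $b=\ket0\!\bra1/\kappa$ for every $\kappa>1/2$. An erasure channel has a witness of the same form for every erasure probability below one.

The two pure states are chosen so that Bob tells them apart better than Eve does. Mixtures of two non-Gaussian states were used to the same end, without a helper, in \cite{MCFGL26}. Our first state puts the vacuum into $\CN_g$ and $\varphi$ into each use of $\CM$. The second is a superposition of a row of coherent states, the $l$th of which is accompanied by $l$ copies of $\chi$ among the inputs of $\CM$. We place this row far from the origin, and make it so much more probable than the first state that its distant tail competes with the vacuum.

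At large gain $\CN_g$ nearly acts as a heterodyne measurement whose outcome goes to both Bob and Eve, and the small difference has two effects. First, the two parties confuse different parts of the tail with the vacuum. Eve's part contains very few copies of $\chi$, so her better view of $\CM$ does her little good. Second, Bob's outcomes do not quite commute, and he can couple $b$ unitarily to a small translation along the tail. The tail is so steep that this translation outweighs its inverse. There, the unitary acts like an exponential of $b$ alone, without $b^\dagger$, and it pushes the tail down by an amount set by $\Delta$. The appendix makes this precise.

Like the channel of \cite{SSY11}, each $\CN_g$ lies on the boundary of the PPT set. The effect does not depend on this. For a fixed partner it survives the replacement of $Y$ by $Y+\epsilon\,\id_4$ with $\epsilon>0$ small enough, which moves the helper into the interior. We make no claim of practicality, however, as the inputs are large superpositions and the coherent information comes from rare events. The gain we use also grows as $\CM$ approaches the PPT boundary. We do not know whether one fixed gain would serve for all partners.

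With two-way classical communication, conclusions of this breadth have long been known. Every finite-dimensional state that is not PPT becomes distillable when a suitable PPT state is added \cite{EVWW01,VW02}, and every Gaussian state that is not PPT is distillable outright \cite{GDCZ01}. The capacities of the channels in Table~\ref{tab:strip} under assistance by arbitrary PPT operations were recently found in \cite{BP26}. Those settings let Bob report back which rounds succeeded, whereas here nothing travels from Bob to the sender. In the one-way setting, Brand\~ao, Oppenheim and Strelchuk superactivated erasure channels of high erasure probability, and certain depolarizing channels, using finite-dimensional PPT channels built from private states \cite{BOS12}. Our results show that for Gaussian noise two Gaussian modes are enough, and that superactivation continues until partial transposition forbids it.

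\section*{Appendix}

We first prove Theorem~\ref{thm:general} and then deduce Theorem~\ref{thm:gaussian}. Entropies are in nats. We identify input vectors with their images under the isometry of the channel, so that operators of Bob and Eve act on them directly.

\paragraph{Coherent information from two error probabilities.}
Let $\Phi$ and $\Psi$ be input vectors, not necessarily normalized, whose outputs have finite entropy. Put $Z=\|\Phi\|^2+\|\Psi\|^2$ and
\[
p_B=\inf_{D}\big(\bra\Phi D\ket\Phi+\bra\Psi(\id-D)\ket\Psi\big),
\]
where $0\le D\le\id$ ranges over operators on $B$. Define $p_E$ in the same way with operators on $E$.

\begin{lemma}
The input $(\proj\Phi+\proj\Psi)/Z$ satisfies
\begin{equation}\label{eq:criterion}
Z\,\big(H(B)-H(E)\big)\ \ge\ p_E-p_B\ln\frac{eZ}{p_B}.
\end{equation}
Moreover, for every bounded operator $F$ on $B$,
\begin{equation}\label{eq:evelemma}
|\bra\Psi F\ket\Phi|^2\le p_E\,\big(\|F\Phi\|^2+\|F^\dagger\Psi\|^2\big).
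\end{equation}
\end{lemma}

\begin{proof}
Let the bit $C$ record which vector was sent. A pure input gives $B$ and $E$ equal entropies, so $H(B)-H(E)=H(C|E)-H(C|B)$ \cite{SW98}. The least probabilities of guessing $C$ wrongly are $p_B/Z$ and $p_E/Z$. Fano's inequality gives $H(C|B)\le(p_B/Z)\ln(eZ/p_B)$. The conditional entropy is at least the conditional min-entropy, which is minus the logarithm of the guessing probability \cite{KRS09}. Thus $H(C|E)\ge-\ln(1-p_E/Z)\ge p_E/Z$, proving (\ref{eq:criterion}).

An operator $0\le D\le\id$ on $E$ commutes with $F$. Writing $F=FD+(\id-D)F$ gives
\[
|\bra\Psi F\ket\Phi|\le\|F^\dagger\Psi\|\,\bra\Phi D\ket\Phi^{1/2}+\|F\Phi\|\,\bra\Psi(\id-D)\ket\Psi^{1/2},
\]
and (\ref{eq:evelemma}) follows from the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{The helper as a change of variables.}
Define $\mu,\nu>0$ by
\[
\omega=\mu-i\nu,\qquad\omega^2=1-i/g,\qquad\text{so that}\quad\mu^2-\nu^2=1,\quad2\mu\nu=1/g .
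\]
Combine the two input positions into a complex coordinate $x=Q_1+iQ_2$, and the momenta into $p=P_1+iP_2$. Let $x',p'$ be the same quantities for two ancillary modes in the vacuum. Make the invertible linear change of positions
\[
z=\frac{x+\omega x'}{\mu},\qquad z_E=\omega x+x',
\]
and give $z$ to Bob and $z_E$ to Eve. Momenta transform by the inverse adjoint matrix. Hence Bob's rescaled position $\mu\sqrt g\,z=\sqrt g\,(x+\omega x')$ has conjugate momentum $i\sqrt g\,(p-\bar\omega p')$. His two modes are therefore $\sqrt g\,(Q_1,-P_2)$ and $\sqrt g\,(Q_2,P_1)$, plus noise of covariance $g|\omega|^2\id_4=\sqrt{1+g^2}\,\id_4$. After a sign change of the first mode this is (\ref{eq:family}), so we have a dilation of $\CN_g$ up to a unitary on $B$.

We write wavefunctions on $BE$ in the coordinates
\[
z=u+iv\qquad\text{and}\qquad t=t_1+it_2=\frac{z-z_E}{i\nu}=\frac{\bar\omega x-x'}{\mu}.
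\]
Since $1+|\omega|^2=2\mu^2$, we have $|z|^2+|t|^2=2(|x|^2+|x'|^2)$. For $d\in\mathbb C$, let $\ket d$ be the two-mode coherent state with wavefunction $\pi^{-1/2}e^{-|x-\mu d|^2/2}$. The dilation maps it to
\begin{equation}\label{eq:wave}
G(z-d)\,G(t-\bar\omega d),\qquad G(z)=(2\pi)^{-1/2}e^{-|z|^2/4}.
\end{equation}
We need two kinds of operator on $B$. One is multiplication by a function of $z$. The other is the unitary $T_\alpha$, for $\alpha\in\mathbb C$, that translates $z$ by $i\nu\alpha$ at fixed $z_E$. In our coordinates,
\begin{equation}\label{eq:translate}
(T_\alpha\psi)(z,t)=\psi(z-i\nu\alpha,\;t-\alpha).
\end{equation}

\paragraph{One use of the partner.}
Condition (\ref{eq:witness}) reads $\bra\varphi b\ket\varphi=0$, $\bra\varphi b\ket\chi=1$, $\|b\varphi\|^2\le1-\Delta$ and $\|b^\dagger\varphi\|^2\le W$. It implies $\Delta\le1$ and $W\ge\|b^\dagger\varphi\|^2\ge1$. We replace $\CM$ by $\CM\ox\CM$, and $\varphi,\chi,b$ by
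\[
\varphi\ox\varphi,\qquad\frac{\chi\ox\varphi+i\,\varphi\ox\chi}{\sqrt2},\qquad\frac{b\ox\id-i\,\id\ox b}{\sqrt2}.
\]
This preserves (\ref{eq:witness}), and in addition it makes $\bra\varphi b^2\ket\varphi=\bra\chi b\ket\varphi=0$. From now on one use of the partner means one use of this doubled channel.

For $\varepsilon,\lambda>0$ and real $\vartheta$, let $K=\varepsilon(\lambda^{-1}e^{-i\vartheta}b^\dagger-\lambda e^{i\vartheta}b)$. For $f\in\mathbb C$, let
\[
m_\lambda(\vartheta,f)=\|e^{K}(\varphi+f\chi)\|^2 .
\]
Expanding in $\varepsilon$ and $f$, the first-order terms vanish. The second-order terms are
$|f|^2+2\operatorname{Re}\big(f\bra\varphi(K+K^\dagger)\ket\chi\big)+\|K\varphi\|^2+\operatorname{Re}\bra\varphi K^2\ket\varphi$. Therefore
\begin{equation}\label{eq:expand}
\begin{split}
\ln m_\lambda(\vartheta,f)={}&|f|^2-2\varepsilon(\lambda-\lambda^{-1})\operatorname{Re}(e^{i\vartheta}f)\\
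&+\varepsilon^2\Big[(\lambda^2-1)\|b\varphi\|^2+(\lambda^{-2}-1)\|b^\dagger\varphi\|^2\Big]+O\big((\varepsilon+|f|)^3\big).
\end{split}
\end{equation}
Because $b$ is bounded, the error is uniform in $\vartheta$ for each fixed $\lambda$.

\paragraph{The input.}
Let $a>0$ be a small constant, to be fixed at the end, and let $k$ be large. Set
\begin{equation}\label{eq:parameters}
n=ka^2,\qquad\xi=\frac{g}{\sqrt n},\qquad L=\frac{g\sqrt{\Delta n}}{2},\qquad w=\frac{\sqrt{\Delta n}}{2g},\qquad\eta=\mu\nu\xi=\frac1{2\sqrt n}.
\end{equation}
Here $\xi$ is the spacing of the row of coherent states, $L$ is its distance from the origin, and $w$ will be Bob's decision threshold. The number
\[
\delta=e^{-\eta L}=e^{-g\sqrt\Delta/4}
\]
does not depend on $a$ or $k$. Condition (\ref{eq:gain}) says that
\begin{equation}\label{eq:margin}
2W\delta<\frac{\Delta}{8g^2},
\end{equation}
and in particular $\delta<1/16$. Below, the constant in $O(a)$ depends only on $g$ and the witness, while $O(\sqrt n)$ and $O(n)$ refer to $k\to\infty$ at fixed $a$.

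Define mutually orthogonal vectors $\chi_l$ by $(\varphi+f\chi)^{\ox k}=\sum_{l=0}^kf^l\chi_l$, so that $\chi_0=\varphi^{\ox k}$ and $\|\chi_l\|^2=\binom kl$. Our two vectors are
\begin{equation}\label{eq:input}
\Psi=\ket0\ox\varphi^{\ox k},\qquad
\Phi=A\sum_{l=0}^ka^l\,e^{l^2\xi^2/4}\,\ket{iL+l\xi}\ox\chi_l,\qquad A=e^{\mu^2|\omega|^2L^2/4}.
\end{equation}
Their outputs have finite entropy. Since $k^2\xi^2=g^2n/a^4$,
\begin{equation}\label{eq:norm}
1\le Z\le1+A^2e^{k^2\xi^2/2}(1+a^2)^k=e^{O(n)}.
\end{equation}
The weights $e^{l^2\xi^2/4}$ cancel the term quadratic in $l$ in the exponent of $G(z-iL-l\xi)$. By (\ref{eq:wave}),
\begin{equation}\label{eq:phiwave}
\Phi(z,t)=A\,G(z-iL)\sum_{l=0}^k\big(ae^{\xi u/2}\big)^l\,G\big(t-\bar\omega(iL+l\xi)\big)\,\chi_l,
\qquad\Psi(z,t)=G(z)G(t)\,\chi_0 .
\end{equation}

\paragraph{Eve's error.}
Let $z_0=-\nu\bar\omega L=-\mu\nu L-i\nu^2L$. We apply (\ref{eq:evelemma}) with
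\[
F=T_{-i\bar\omega L}\;\ind\{|z-z_0|\le1\}.
\]
By (\ref{eq:translate}), the translation carries $z_0$ to $0$ and turns $G(t-i\bar\omega L)$ into $G(t)$. We have
\[
|z_0-iL|^2=(\mu^2\nu^2+\mu^4)L^2=\mu^2|\omega|^2L^2,
\]
so on the disc $|z-z_0|\le1$ the function $A\,G(z-iL)$ lies between $e^{-O(\sqrt n)}$ and $e^{O(\sqrt n)}$. As $F$ does not act on the partner, only the term $l=0$ of $F\Phi$ overlaps $\Psi$. Hence
\[
\bra\Psi F\ket\Phi=\int_{|z-z_0|\le1}G(z-z_0)\,A\,G(z-iL)\,d^2z\ \ge\ e^{-O(\sqrt n)}.
\]
On the same disc $e^{\xi u}\le e^{\xi-\eta L}=\delta+O(n^{-1/2})$. Orthogonality of the $\chi_l$ then gives
\[
\|F\Phi\|^2=\int_{|z-z_0|\le1}A^2G(z-iL)^2\,\big(1+a^2e^{\xi u}\big)^k\,d^2z\ \le\ e^{\delta n+O(\sqrt n)}.
\]
Finally $\|F^\dagger\Psi\|\le1$. We conclude that
\begin{equation}\label{eq:eve}
p_E\ge e^{-\delta n-O(\sqrt n)}.
\end{equation}

\paragraph{Bob's measurement.}
Let $S=T_{-\mu\xi}$. It moves $v$ by $-\eta$ and $t_1$ by $-\mu\xi$, and leaves $u$ and $t_2$ alone. Put
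\[
\lambda_1=e^{\eta(L-w)/2},\qquad\lambda_0=e^{-\eta w/2},\qquad\varepsilon=\frac{a}{\lambda_1-\lambda_1^{-1}} .
\]
The numbers $\lambda_0,\lambda_1$ do not depend on $a$ or $k$. From $\eta w=\sqrt\Delta/(4g)\le1/4$ and $\delta<1/16$ we get $\lambda_1>1>\lambda_0$ and
\begin{equation}\label{eq:lambdas}
(\lambda_1-\lambda_1^{-1})^2\ge\frac{e^{-1/4}}{\delta}-2\ge\frac1{2\delta},\qquad\lambda_0^{-2}-1\le\frac12 .
\end{equation}
With $b_j$ acting on the $j$th use of the partner, define
\[
U_\lambda=\prod_{j=1}^k\exp\Big(\varepsilon\big(\lambda^{-1}S^\dagger b_j^\dagger-\lambda S\,b_j\big)\Big).
\]
The factors commute, and $U=U_1$ is a unitary on $B$ that commutes with functions of $u$. (Translation-invariant couplings to a ladder are a familiar way of supplying a phase reference \cite{Abe14}.) Bob applies $U$, measures $z$, and guesses $\Psi$ if $|u|\le w$ and $v\le w$. That is, he uses
\[
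D=U^\dagger\,\ind\{|u|\le w,\ v\le w\}\,U .
\]

We bound both of his errors by exponential moments of $v$. For real $\beta$ we have $e^{-\beta v/2}S^{\pm1}=e^{\pm\beta\eta/2}S^{\pm1}e^{-\beta v/2}$. Summing the exponential series gives
\begin{equation}\label{eq:tilt}
e^{-\beta v/2}\,U=U_\lambda\,e^{-\beta v/2},\qquad\lambda=e^{\beta\eta/2},
\end{equation}
on the domain of $e^{-\beta v/2}$, which contains $\Phi$ and $\Psi$. On these two vectors the exponential only shifts and rescales a Gaussian:
\[
e^{-\beta v/2}\,G(z-iv_0)=e^{\beta^2/4-\beta v_0/2}\,G\big(z-i(v_0-\beta)\big).
\]
Now take the Fourier transform in $(v,t_1,t_2)$, with dual variables $(s_0,s_1,s_2)$, and keep $u$ as it is. Then $S$ becomes multiplication by $e^{i\vartheta}$, and the sum in (\ref{eq:phiwave}) becomes a scalar Gaussian times $(\varphi+f\chi)^{\ox k}$, where
\[
\vartheta=\eta s_0+\mu\xi s_1,\qquad f=a\,e^{\xi u/2}\,e^{-i(\mu\xi s_1+\nu\xi s_2)}.
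\]
So $U_\lambda$ acts on a product vector one factor at a time. Let $\mathbb E$ average over independent centered normal variables $u,s_0,s_1,s_2$ with variances $1,\frac14,\frac14,\frac14$. By (\ref{eq:tilt}) and Plancherel's theorem,
\begin{align}
\big\|\ind\{|u|\le w\}\,e^{-\beta v/2}\,U\Phi\big\|^2&=A^2e^{\beta^2/2-\beta L}\;\mathbb E\big[\ind\{|u|\le w\}\,m_\lambda(\vartheta,f)^k\big],\label{eq:momentphi}\\
\big\|e^{-\beta v/2}\,U\Psi\big\|^2&=e^{\beta^2/2}\;\mathbb E\big[m_\lambda(\vartheta,0)^k\big].\label{eq:momentpsi}
\end{align}

\paragraph{Bob's error on $\Phi$.}
Take $\beta=L-w>0$, so that $\lambda=\lambda_1$. Since $\ind\{v\le w\}\le e^{\beta(w-v)}$, equation (\ref{eq:momentphi}) gives
\begin{equation}\label{eq:chernoff}
\bra\Phi D\ket\Phi\le A^2e^{-(L-w)^2/2}\;\mathbb E\big[\ind\{|u|\le w\}\,m_{\lambda_1}(\vartheta,f)^k\big].
\end{equation}
Using $\mu^2|\omega|^2\le|\omega|^4=1+g^{-2}$, the logarithm of the prefactor is at most
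\begin{equation}\label{eq:prefactor}
\frac{L^2}{2g^2}+Lw=\frac38\,\Delta n .
\end{equation}
Because $\lambda_1>1$ and $\|b\varphi\|^2\le1-\Delta\le\|b^\dagger\varphi\|^2$, the square bracket in (\ref{eq:expand}) is at most $(1-\Delta)(\lambda_1-\lambda_1^{-1})^2$. For $|u|\le w$ we have $|\xi u/2|\le\sqrt\Delta/4$, and so $|f|\le2a$. Our choice of $\varepsilon$ now turns (\ref{eq:expand}) into
\begin{equation}\label{eq:gainstep}
\ln m_{\lambda_1}(\vartheta,f)\le|e^{i\vartheta}f-a|^2-\Delta a^2+O(a^3).
\end{equation}
The term $-\Delta a^2$ is the source of Bob's advantage.

The variable $s_1$ cancels from $e^{i\vartheta}f=a\,e^{\xi u/2+i\theta}$, leaving the phase $\theta=\eta s_0-\nu\xi s_2$. As $\nu\xi\le\eta$, this is a normal variable of variance at most $\eta^2/2=1/(8n)$, whence $\mathbb E\,e^{2n\theta^2}\le\sqrt2$. For $|u|\le w$,
\[
|e^{\xi u/2+i\theta}-1|^2=(e^{\xi u/2}-1)^2+2e^{\xi u/2}(1-\cos\theta)\le\frac\Delta8+2\theta^2 .
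\]
Multiplying (\ref{eq:gainstep}) by $k$, we see that the expectation in (\ref{eq:chernoff}) is at most $\sqrt2\,e^{-n(7\Delta/8-O(a))}$. Together with (\ref{eq:prefactor}), this yields
\begin{equation}\label{eq:bobphi}
\bra\Phi D\ket\Phi\le\sqrt2\;e^{-n(\Delta/2-O(a))}.
\end{equation}

\paragraph{Bob's error on $\Psi$.}
In the state $U\Psi$ the variable $u$ is standard normal, so $|u|>w$ has probability at most $2e^{-w^2/2}$. For the event $v>w$ take $\beta=-w$, so that $\lambda=\lambda_0$. By (\ref{eq:expand}) and (\ref{eq:lambdas}),
\[
\ln m_{\lambda_0}(\vartheta,0)\le\varepsilon^2(\lambda_0^{-2}-1)W+O(a^3)\le W\delta\,a^2+O(a^3).
\]
Since $\ind\{v>w\}\le e^{w(v-w)}$, equation (\ref{eq:momentpsi}) bounds the probability of $v>w$ by $e^{-w^2/2+n(W\delta+O(a))}$. Now $w^2/2=\Delta n/(8g^2)\le\Delta n/2$. Adding these two probabilities to (\ref{eq:bobphi}), we obtain
\begin{equation}\label{eq:bob}
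p_B\le5\,e^{-\sigma n},\qquad\sigma=\frac{\Delta}{8g^2}-W\delta-O(a).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:general}.}
By (\ref{eq:margin}) and $W\ge1$, we can fix $a$ so small that $\sigma>\delta$. The function $x\ln(eZ/x)$ increases on $(0,Z]$. So for large $k$, inserting (\ref{eq:norm}), (\ref{eq:eve}) and (\ref{eq:bob}) in (\ref{eq:criterion}) gives
\[
Z\,\big(H(B)-H(E)\big)\ \ge\ e^{-\delta n-O(\sqrt n)}-O(n)\,e^{-\sigma n}\ >\ 0 .
\]

Fix such a $k$. The input lies in the span of $\Phi$ and $\Psi$, so it is purified by a qubit $R$, and its coherent information is $-H(R|B)$. This quantity is continuous in the trace norm of the state of $RB$, whatever the dimension of $B$ \cite{AF04}. Bob can therefore compress his output to a large finite dimension while keeping it positive, and the coding theorem \cite{LSD} gives $Q(\CN_g\ox\CM^{\ox2k})>0$. That channel can be simulated with $2k$ uses of $\CN_g\ox\CM$, so $Q(\CN_g\ox\CM)>0$. \qed

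\medskip
The same continuity justifies our remark on robustness. Adding $\epsilon\,\id_4$ to $Y$ applies a random displacement to the output, and for a fixed input its effect in trace norm tends to zero with $\epsilon$.

\paragraph{Proof of Theorem~\ref{thm:gaussian}.}
Let $X,Y$ now describe $\CM$, with any displacement undone at the output. If (\ref{eq:ppt}) fails, there is a complex vector $\zeta$ with
\[
\zeta^\dagger\big(Y+iJ+iXJX^t\big)\zeta=-\Delta<0 .
\]
Let $b=\zeta^t\mathbf R$ on the output, and let $\ell=\CM^\dagger(b)=\zeta^tX\mathbf R$ on the input. Comparison with $Y+iJ-iXJX^t\ge0$ shows that $[\ell,\ell^\dagger]=-\zeta^\dagger iXJX^t\zeta$ is positive. Rescale $\zeta$, and $\Delta$ with it, so that this commutator equals one. Then $\ell$ is the annihilation operator of a mode in some symplectic basis. Let $\varphi$ be the vacuum of that basis, and let $\chi=\ell^\dagger\varphi$. These vectors are orthonormal and have finite energy, hence finite output entropy. They satisfy $\bra\varphi b\ket\varphi=0$ and $\bra\varphi b\ket\chi=1$. If $\gamma$ is the covariance matrix of $\varphi$, then
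\[
\|b\varphi\|^2=\tfrac12\,\zeta^\dagger\big(X\gamma X^t+Y+iJ\big)\zeta,\qquad
1=\|\ell^\dagger\varphi\|^2=\tfrac12\,\zeta^\dagger X(\gamma-iJ)X^t\zeta .
\]
Subtracting gives $\|b\varphi\|^2=1-\Delta/2<1$, and $\|b^\dagger\varphi\|$ is finite.

It remains to make $b$ bounded. If $\Pi_r$ projects onto at most $r$ output photons and $b_r=\Pi_rb\,\Pi_r$, then $b_r\varphi\to b\varphi$ and $b_r^\dagger\varphi\to b^\dagger\varphi$ as $r\to\infty$. So for large $r$, the operator $(b_r-\bra\varphi b_r\ket\varphi)/\bra\varphi b_r\ket\chi$ gives a witness, with parameters as close as we like to $1-\|b\varphi\|^2$ and $\|b^\dagger\varphi\|^2$. Since (\ref{eq:gain}) is a strict inequality, it may be checked with these limiting values. It holds for all large $g$, and Theorem~\ref{thm:general} applies. For a phase-insensitive channel, $b=(Q+iP)/\sqrt{2\tau}$ gives the limiting values $(\tau+1-y)/2\tau$ and $(\tau+1+y)/2\tau$ listed in Table~\ref{tab:strip}.

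Finally, $\Phi$ and $\Psi$ have finite energy, and our codes lie in tensor powers of their two-dimensional span. The mean photon number per use is therefore bounded. Running the code on a small enough fraction of the uses, and sending the vacuum on the rest, meets any positive power constraint at a positive rate. \qed

\end{document}
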